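# On the length and shape of paths in the efficient frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how one can move between two efficient points without leaving the efficient frontier. Consider a $V_p$-compact, extended sequentially strictly quasiconcave set, such as the image of a compact convex set under continuous semistrictly quasiconcave criteria. For any number of criteria, two efficient points are joined in the closure of the frontier by a path along which every criterion is unimodal. If the frontier is closed, this gives an efficient path with a sharp bound on its length. If it is not closed, there are efficient paths uniformly close to unimodal ones. For compact convex sets, and any ordering cone whose polar has an interior point, we obtain efficient paths of explicitly bounded length with no closedness assumption.

## 1 Introduction

Connectedness of the efficient frontier is studied because it lets a decision maker pass gradually from one efficient solution to another. For convex sets the frontier is known to be connected [15], contractible in finite dimension [13, 16], and arcwise connected in much more general spaces [9, 14]; see [11] for recent work on unbounded problems. For semistrictly quasiconcave criteria, connectedness was proved by Hu and Sun [12] for closed frontiers, by Daniilidis, Hadjisavvas and Schaible [7] for three criteria, and by Benoist [2] in general. Contractibility is obtained in [3, 4]. Cambini and Marchi [6] unified and extended the results of [2, 12] by reducing them to the upper sections of the set.

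These theorems are topological. They do not say whether the passage has finite length, or whether a criterion must be given up and regained many times along the way. We address both questions. We call a path *unimodal* if every criterion first weakly improves and then weakly worsens along it. Such a path satisfies all the lower bounds on the criteria that its two endpoints satisfy, and it has an explicit length bound. We have not found results of either kind in the works above.

After the preliminaries of Section 2, we prove in Section 3 a theorem on unimodal paths that holds for every compact set. Its proof combines an approximation of the set with a fixed point argument in which each point of a chain is constrained by its predecessor and by all its successors.

In Section 4 we apply it to the $V_p$-compact, extended sequentially strictly quasiconcave sets of [6]. Two efficient points are joined by a unimodal path in the closure of the frontier (Theorem 4.1). They are also joined by an efficient path arbitrarily close to a unimodal one (Theorem 4.2).

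In Section 5 we treat compact convex sets, ordered by a cone whose polar has an interior point. Efficient paths of finite length then exist even when the frontier is not closed, with a bound of optimal order (Theorem 5.1). In Section 6 we pass to multiobjective programs with non-polyhedral cones, and state what is left open. In particular, for nonconvex sets we obtain efficient paths of finite length only when the frontier is closed.

Three ideas are borrowed. Continuous improvement maps go back to Peleg [16]. Approximation by points that maximize strictly positive functionals comes from [1, 10]. Adjusting each vertex of a polygon according to its neighbours is in the spirit of Birkhoff's curve shortening [5].

## 2 Definitions and preliminary results

Let $V$ be a closed, convex, pointed cone. Following [6], we write $V(a)=a+V$ and
$$Max(X,V)=\{a\in X \mid V(a)\cap X=\{a\}\}.$$
The set $X$ is **$V$-compact** if all its sections $X\cap V(a)$ are compact. We shall use two standard facts:

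- $Max(X\cap V(a),V)=Max(X,V)\cap V(a)$;
- in $\mathbb R^n$, every point of a compact set $X$ is dominated by, or equal to, an efficient point.

The paretian cone is $V_p=\mathbb R^n_+$. The symbols $\le$, $\wedge$, $\vee$ denote the componentwise order, minimum and maximum, and $\mathbf 1=(1,\dots,1)$. In Sections 2–4 efficiency refers to $V_p$, and we write $Max(X)$.

**Definition 2.1** ([6]) A set $X\subset\mathbb R^n$ is **extended sequentially strictly quasiconcave** (ESSQ) if for all $a,b\in Max(X)$ there is a sequence $c^m\in X$, $c^m\to a$, such that $c^m\ge a\wedge b$ and
$$c^m_k>\min\{a_k,b_k\}\quad\text{whenever } a_k\ne b_k .$$

Every section of an ESSQ set is again ESSQ.

**Definition 2.2** A real function $u$, defined on an interval or on a finite set of integers, is **unimodal** if
$$u(s)\ge\min\{u(r),u(t)\}\quad\text{whenever } r\le s\le t .$$
A **path** is a continuous map defined on a compact interval. It is **efficient** if it lies in the efficient frontier. A path in $\mathbb R^n$ is **unimodal** if all its coordinates are.

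A continuous unimodal function on $[0,1]$ is first nondecreasing and then nonincreasing. Its total variation is therefore $2\max u-u(0)-u(1)$. For a $V_p$-compact set $X$ and $p,q\in X$, put
$$S(p,q)=X\cap V_p(p\wedge q),\qquad L(p,q)=\sum_{i=1}^n\Big(2\max_{x\in S(p,q)}x_i-p_i-q_i\Big).$$

**Property 2.1** *A unimodal path from $p$ to $q$ in $X-V_p$ lies in $V_p(p\wedge q)$, and its $\ell_1$-length is at most $L(p,q)$. It meets each $V_p(a)$ in an interval of parameters, possibly empty.*

This follows directly from the definitions. The next property is the Arzelà–Ascoli theorem.

**Property 2.2** *Consider paths of uniformly bounded length in a compact subset of a normed space, parametrized on $[0,1]$ with constant speed. A subsequence converges uniformly, and length is lower semicontinuous along it. A continuous linear functional that is unimodal along the paths is unimodal along the limit.*

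For a nonempty compact set $X\subset\mathbb R^n$ let $Y=X-V_p$. For $y\in Y$ define
$$e_i(y)=\max\{x_i-y_i\mid x\in X,\ x\ge y\},\qquad e(y)=\max_i e_i(y).$$

**Property 2.3** *The functions $e_i$ are upper semicontinuous on $Y$, and $Max(X)=\{y\in Y\mid e(y)=0\}$. Every $z\in Y$ with $z\ge y$ satisfies $z\le y+e(y)\mathbf 1$. In particular $y$ is within $e(y)$ of $Max(X)$ in the sup norm.*

**Proof** Let $y^m\to y$, and let $x^m\in X$, $x^m\ge y^m$, attain $e_i(y^m)$. Any cluster point of $x^m$ belongs to $X$ and is $\ge y$. This gives upper semicontinuity. The other statements are immediate. □

## 3 A unifying approach

We first construct unimodal paths for a special class of sets. We then approximate an arbitrary compact set by sets of this class.

### 3.1 Regular sets

**Definition 3.1** Let $Q=[0,1]^n$. A nonempty set $Z\subset Q$ is **regular** if
$$Z=\{y\in Q\mid g_\alpha(y)\ge0\ \ \forall\alpha\},$$
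where the $g_\alpha$ are finitely many continuous functions and, for each $\alpha$ and $i$, the function $g_\alpha$ is either independent of $y_i$ or strictly decreasing in $y_i$.

A regular set is compact. With any of its points it contains all smaller points of $Q$.

**Lemma 3.1** *Let $Z$ be regular. There are continuous maps $T:Z\times Q\to Z$ and $\rho:Z\to Max(Z)$ such that:*

*(i) $T(c,w)\ge c$, and $T(c,w)=w$ whenever $c\le w\in Z$;*

*(ii) $\rho(c)\ge c$, and $\rho(c)=c$ whenever $c\in Max(Z)$.*

*In particular $Max(Z)$ is closed.*

**Proof** Let $y[i,t]$ be the point $y$ with its $i$-th coordinate replaced by $t$. For $y\in Z$ put $h_i(y)=\max\{t\mid y[i,t]\in Z\}$. This function is upper semicontinuous because $Z$ is compact.

Let $y^m\to y$ in $Z$ and $0\le t<h_i(y)$. If $g_\alpha$ is strictly decreasing in $y_i$, then $g_\alpha(y[i,t])>0$, so $g_\alpha(y^m[i,t])>0$ for large $m$. Otherwise $g_\alpha(y^m[i,t])=g_\alpha(y^m)\ge0$. Hence $h_i(y^m)\ge t$ for large $m$. Since $h_i\ge0$, this proves that $h_i$ is continuous.

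To define $T(c,w)$, start from $y=c$ and, for $i=1,\dots,n$ in turn, replace $y_i$ by
$$\max\big\{y_i,\ \min\{w_i,h_i(y)\}\big\}.$$
This map is continuous and $T(c,w)\ge c$. If $c\le w\in Z$, all the intermediate points are $\le w$. Then $h_i(y)\ge w_i$ at each step, and the result is $w$.

Put $\rho(c)=T(c,\mathbf 1)$. After the $i$-th step the $i$-th coordinate cannot be increased within $Z$, and increasing later coordinates does not change this. At a dominated point of $Z$ some single coordinate can be increased, so $\rho(c)$ is efficient. Finally, $Max(Z)$ is the set of fixed points of $\rho$. □

**Theorem 3.1** *Any two efficient points of a regular set are joined by a unimodal efficient path.*

**Proof** Let $p,q\in Max(Z)$ and $N\ge2$. We define a map of the compact convex set $Q^{N-1}\times[0,1]^{N-1}$ into itself. Given $(y^1,\dots,y^{N-1},\theta_1,\dots,\theta_{N-1})$, put
$$y^0=p,\qquad y^N=q,\qquad v^j=\bigvee_{k\ge j}y^k,\qquad d_j=\|y^j-y^{j-1}\|_1 .$$
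Starting from $x^0=p$, define for $j=1,\dots,N-1$
$$c^j=x^{j-1}\wedge v^{j+1},\qquad x^j=\rho\Big(T\big(c^j,\ (1-\theta_j)x^{j-1}+\theta_j\,y^{j+1}\big)\Big).$$
The recursion is well defined, because $c^j\le x^{j-1}\in Z$. Let $\theta_j'$ be the point of $[0,1]$ nearest to $\theta_j+d_{j+1}-d_j$.

The map $(y,\theta)\mapsto(x,\theta')$ is continuous, so it has a fixed point by Brouwer's theorem. At this point all the $y^j$ are efficient, and
$$y^j\ge y^{j-1}\wedge y^t\qquad(0<j<t\le N).\tag{3.1}$$

*The chain is unimodal.* Let $r<s<t$. Applying (3.1) for $j=r+1,\dots,s$ gives
$$y^s\ge y^r\wedge y^t .\tag{3.2}$$
In particular $y^{j+1}\ge y^{j-1}\wedge y^k$ for all $k\ge j+1$, that is,
$$c^j\le y^{j+1}.\tag{3.3}$$

*Its steps are equal.* We distinguish three cases.

- If $0<\theta_j<1$, the equation $\theta_j'=\theta_j$ gives $d_{j+1}=d_j$.
- If $\theta_j=0$, it gives $d_{j+1}\le d_j$. Since $c^j\le y^{j-1}$, Lemma 3.1 gives $y^j=y^{j-1}$. Hence $d_j=d_{j+1}=0$.
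- If $\theta_j=1$, it gives $d_{j+1}\ge d_j$. By (3.3) and Lemma 3.1 we have $y^j=y^{j+1}$. Hence $d_j=d_{j+1}=0$ again.

By (3.2) the polygonal path through $y^0,\dots,y^N$ is unimodal, so its $\ell_1$-length is at most $2n$. All its edges therefore have length at most $2n/N$, and it lies within $2n/N$ of the closed set $Max(Z)$. Let $N\to\infty$ and apply Property 2.2. □

### 3.2 Arbitrary compact sets

Let $X\subset\mathbb R^n$ be nonempty and compact, and let $Y=X-V_p$. For a nonempty set $K\subset\{1,\dots,n\}$ put
$$\sigma_K(y)=\max_{x\in X}\ \min_{k\in K}\,(x_k-y_k),$$
and put $\sigma_\emptyset=+\infty$. For $K\neq\emptyset$ the function $\sigma_K$ is continuous and nonincreasing, depends only on the coordinates in $K$, and is nonnegative on $Y$. It is positive at $y$ exactly when the criteria in $K$ can all be strictly improved together, at any cost in the others.

**Definition 3.2** The criterion $i$ is **blocked** at $y\in Y$ if there is a set $K\not\ni i$, possibly empty, such that
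$$\sigma_K(y)>0=\sigma_{K\cup\{i\}}(y).$$
We denote by $B_i$ the set of points of $Y$ at which $i$ is blocked.

**Theorem 3.2** *Let $X$ be nonempty and compact, $p,q\in Max(X)$ and $\varepsilon>0$. For each $i$ let $O_i\supset B_i$ be relatively open in $Y$. Then there is a unimodal path in $O_1\cap\dots\cap O_n$ whose endpoints are within $\varepsilon$ of $p$ and $q$ in the sup norm.*

**Proof** After a translation and a dilation we may assume $X\subset(0,1)^n$. By Property 2.3 there is $\eta>0$ such that $p-\eta\mathbf 1$ and $q-\eta\mathbf 1$ belong to $Q$ and $e<\varepsilon$ at both points.

We choose successively $\eta/(n+1)\ge\delta_1\ge\dots\ge\delta_n>0$ so that, whenever $|K|=r$ and $i\in K$,
$$\big\{y\in Y\cap Q\ \big|\ \sigma_{K\setminus\{i\}}(y)\ge\delta_{r-1},\ \ \sigma_K(y)\le(n+1)\delta_r\big\}\subset O_i.\tag{3.4}$$
For $r=1$ the first inequality is omitted. Such a choice is possible: with $\delta_{r-1}$ fixed, the compact sets on the left decrease to a subset of $B_i$ as $\delta_r\downarrow0$.

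For each nonempty $K$ let
$$g_K(y)=\sigma_K(y)-\delta_{|K|}\Big(1+\sum_{k\in K}y_k\Big),$$
and let $Z=\{y\in Q\mid g_K(y)\ge0\ \ \forall K\}$. The function $g_K$ is strictly decreasing in the coordinates of $K$ and independent of the others.

We have $\sigma_K(p-\eta\mathbf 1)\ge\eta\ge(n+1)\delta_{|K|}$, so $p-\eta\mathbf 1\in Z$. Likewise $q-\eta\mathbf 1\in Z$. Thus $Z$ is regular. Taking $K=\{1,\dots,n\}$ shows that $Z\subset Y$.

Let $y\in Max(Z)$ and fix $i$. Since $y\in Y$, we have $y_i<1$. As $y_i$ cannot be increased within $Z$, some $K\ni i$ satisfies $g_K(y)=0$. With $r=|K|$, this gives $\sigma_K(y)\le(n+1)\delta_r$. If $r>1$, the constraint $g_{K\setminus\{i\}}(y)\ge0$ gives $\sigma_{K\setminus\{i\}}(y)\ge\delta_{r-1}$. By (3.4), $y\in O_i$. Hence
$$Max(Z)\subset O_1\cap\dots\cap O_n .$$

By Property 2.3, the points $\rho(p-\eta\mathbf 1)$ and $\rho(q-\eta\mathbf 1)$ are within $\varepsilon$ of $p$ and $q$. Theorem 3.1 joins them by a unimodal path in $Max(Z)$. □

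This leads to a regularity condition in the spirit of [6].

**Corollary 3.1** *Let $X$ be nonempty and compact, and assume*

*(B) for each $i$, $e_i=0$ on $B_i$.*

*Let $p,q\in Max(X)$. Then:*

*(i) for each $\varepsilon>0$ there is a unimodal path in $Y$ along which $e<\varepsilon$, with endpoints within $\varepsilon$ of $p$ and $q$;*

*(ii) there is a unimodal path from $p$ to $q$ in the closure of $Max(X)$.*

**Proof** For (i), apply Theorem 3.2 with $O_i=\{y\in Y\mid e_i(y)<\varepsilon\}$, which is open in $Y$ by Property 2.3.

For $\varepsilon\le1$ these paths lie in the compact set $Y\cap V_p(p\wedge q-\mathbf 1)$. Being unimodal, they have uniformly bounded length. They also lie within $\varepsilon$ of $Max(X)$. Property 2.2 now gives (ii). □

## 4 Unimodal paths for $V_p$-compact sets

### 4.1 Closed efficient frontiers

**Lemma 4.1** *Every nonempty compact ESSQ set satisfies (B).*

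**Proof** Suppose that $\sigma_K(y)>0=\sigma_{K\cup\{i\}}(y)$ and $e_i(y)>0$. There is $a\in Max(X)$ with $a\ge y$ and $a_i>y_i$. In particular $\sigma_{\{i\}}(y)>0$, so $K\neq\emptyset$. There is also $b\in Max(X)$ with $b_k>y_k$ for all $k\in K$.

Let $c^m\to a$ be as in Definition 2.1. For large $m$ we have $c^m_k>y_k$ for every $k$ with $a_k>y_k$, and this includes $k=i$. If $k\in K$ and $a_k=y_k$, then $a_k<b_k$, so again $c^m_k>y_k$. Hence $\sigma_{K\cup\{i\}}(y)>0$, a contradiction. □

**Theorem 4.1** *Let $X\subset\mathbb R^n$ be $V_p$-compact and ESSQ, and let $p,q\in Max(X)$. There is a unimodal path from $p$ to $q$ in the closure of $Max(X)$, of $\ell_1$-length at most $L(p,q)$. If $Max(X)$ is closed, this path is efficient.*

**Proof** The set $S(p,q)$ is compact and ESSQ, and its efficient points are efficient in $X$. Apply Lemma 4.1, Corollary 3.1(ii) and Property 2.1 to it. □

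Theorem 4.2 of [6], applied to a section containing $p$ and $q$, shows that they lie in a connected part of the frontier within that section. When the frontier is closed, Theorem 4.1 gives a single path that does this for all sections at once.

The next example shows that the bound is sharp, and that finite length does not follow from topological properties of the frontier.

**Example 4.1** Let
$$X=\{(t,-t,u_3(t),\dots,u_n(t))\mid 0\le t\le1\},$$
with continuous functions $u_i$. Then $Max(X)=X$ is a compact arc.

If each $u_i$ is concave, $X$ is ESSQ. The shortest efficient path between its endpoints $p,q$ then has $\ell_1$-length exactly $L(p,q)$.

If instead $u_3$ has unbounded variation on every interval, the frontier is still closed and contractible. However, it contains no nonconstant path of finite length. □

### 4.2 Efficient frontiers that are not closed

Without closedness, the path of Theorem 4.1 is not guaranteed to be efficient. Corollary 3.1(i) still gives control of the shape of efficient paths.

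**Theorem 4.2** *Let $X\subset\mathbb R^n$ be $V_p$-compact and ESSQ, $p,q\in Max(X)$ and $\varepsilon>0$. There are an efficient path $\gamma$ from $p$ to $q$, contained in $S(p,q)$, and a unimodal path $\zeta$ such that $\|\gamma(s)-\zeta(s)\|_\infty\le\varepsilon$ for all $s$.*

**Proof** *Step 1.* Replace $X$ by $S(p,q)$, and let $Y$ and $e$ refer to this set. Choose $\eta\in(0,\varepsilon)$ with $e(p-\eta\mathbf 1)<\varepsilon$ and $e(q-\eta\mathbf 1)<\varepsilon$. Let $\zeta:[0,1]\to Y$ be given by Corollary 3.1(i) with tolerance $\eta$.

The map $(s,t)\mapsto\zeta(s)\wedge\zeta(t)$ is continuous with values in $Y$, and $\{e<\varepsilon\}$ is open in $Y$. Hence there is a partition $0=s_0<\dots<s_m=1$ such that the points
$$a^j=\zeta(s_{j-1})\wedge\zeta(s_j)\qquad(1\le j\le m)$$
satisfy $e(a^j)<\varepsilon$. Put $a^0=p-\eta\mathbf 1$ and $a^{m+1}=q-\eta\mathbf 1$. Put also $s_{-1}=-1$ and $s_{m+1}=2$, and extend $\zeta$ by constants to $[-1,2]$.

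Choose efficient points $y^j\ge\zeta(s_j)$ for $0\le j\le m$, and let $y^{-1}=p$, $y^{m+1}=q$. For $0\le j\le m+1$ we have $y^{j-1},y^j\ge a^j$. Moreover $\zeta\ge a^j$ on $[s_{j-1},s_j]$. By Property 2.3,
$$S(y^{j-1},y^j)\ \cup\ \zeta([s_{j-1},s_j])\ \subset\ \{z\mid a^j\le z\le a^j+\varepsilon\mathbf 1\}.\tag{4.1}$$
We have obtained a chain of efficient points from $p$ to $q$ in $S(p,q)$, in which consecutive points $a,b$ satisfy $\operatorname{diam}S(a,b)\le\varepsilon$.

*Step 2.* Apply Step 1 to each pair of consecutive points, with $\varepsilon/2$ in place of $\varepsilon$. Repeat with $\varepsilon/4$, and so on. Each time, divide the corresponding parameter interval into equal parts.

Every interval of generation $k$ then carries a compact section $S(a,b)$ of diameter at most $2^{-k}\varepsilon$. This section is contained in the section of the parent interval.

For $s\in[-1,2]$, take nested intervals of all generations containing $s$. Their sections intersect in a single point $\gamma(s)$. If $s$ is a partition point, $\gamma(s)$ is the corresponding vertex of the chain, whichever side is chosen. The map $\gamma$ sends each interval into its section, so it is continuous.

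If $x\in X$ and $x\ge\gamma(s)$, then $x$ belongs to all the sections defining $\gamma(s)$, so $x=\gamma(s)$. Thus $\gamma$ is efficient. The bound on $\gamma-\zeta$ follows from (4.1). □

## 5 Paths of finite length for convex sets

For convex sets we can remove the closedness assumption and keep the length bound, up to an arbitrarily small error. The cone need not be polyhedral, and the dimension plays no role.

In this section $E$ is a Banach space and $V\subset E$ is a closed convex cone. We assume that its positive polar $V^+\subset E^*$ contains a closed ball $B(\lambda_0,r)$, with $\|\lambda_0\|=1$ and $0<r\le1$. Every closed, convex, pointed cone in $\mathbb R^n$ has this property. For $V_p$ and the Euclidean norm one can take $r=1/\sqrt n$.

Let $X\subset E$ be nonempty, compact and convex. For $0<\delta\le1/2$ put
$$\Lambda_\delta=(1-\delta)\{\lambda\in V^+\mid\|\lambda\|\le2\}+\delta\lambda_0,$$
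$$M_\delta=\{y\in X\mid y\text{ maximizes some }\lambda\in\Lambda_\delta\text{ on }X\}.$$

The sets $\Lambda_\delta$ are convex and weak* compact, and they increase as $\delta\downarrow0$. Each contains $B(\lambda_0,(1-\delta)r)$. Since $\lambda_0(v)\ge r\|v\|$ on $V$, their elements are strictly positive on $V\setminus\{0\}$. Hence $M_\delta\subset Max(X,V)$. The set $M_\delta$ is compact, because $(\lambda,y)\mapsto\lambda(y)$ is continuous on $\Lambda_\delta\times X$.

For $z\in X$ let $\Phi_\delta(z)$ be the set of maximizers on $X$ of the concave function
$$y\mapsto\min_{\lambda\in\Lambda_\delta}\lambda(y-z).$$
This correspondence has closed graph and nonempty convex values. The maximal value is nonnegative, as $y=z$ is admissible. By the minimax theorem [17], it equals $\max_{y\in X}\lambda^*(y-z)$ for some $\lambda^*\in\Lambda_\delta$. Every point of $\Phi_\delta(z)$ therefore maximizes $\lambda^*$. Thus
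$$y\in\Phi_\delta(z)\ \Longrightarrow\ y\in M_\delta\ \text{ and }\ \lambda(y)\ge\lambda(z)\ \ \forall\lambda\in\Lambda_\delta .\tag{5.1}$$

**Lemma 5.1** *Any $a,b\in M_\delta$ are joined by a path $\gamma$ in $M_\delta$ along which every $\lambda\in\Lambda_\delta$ is unimodal, and*
$$\operatorname{length}(\gamma)\le\|a-b\|+\frac{2}{(1-\delta)r}\Big(2\max_s\lambda_0(\gamma(s))-\lambda_0(a)-\lambda_0(b)\Big).$$

**Proof** Put $r'=(1-\delta)r$, $y^0=a$ and $y^N=b$. A closed-graph correspondence with nonempty convex values on a compact convex subset of a locally convex space has a fixed point [8]. Applied on $X^{N-1}$, this gives points
$$y^j\in\Phi_\delta\Big(\frac{y^{j-1}+y^{j+1}}2\Big)\qquad(0<j<N).$$
By (5.1) they lie in $M_\delta$, and $j\mapsto\lambda(y^j)$ is concave for each $\lambda\in\Lambda_\delta$.

Let $w_j=y^j-y^{j-1}$. For $j<k$ we have $\lambda(w_j-w_k)\ge0$ for all $\lambda\in B(\lambda_0,r')$. Hence
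$$r'\|w_j-w_k\|\le|\lambda_0(w_j)|+|\lambda_0(w_k)|.$$
The mean of the $w_k$ is $(b-a)/N$. Averaging over $k$ and summing over $j$, we get
$$\sum_j\|w_j\|\le\|a-b\|+\frac2{r'}\sum_j|\lambda_0(w_j)| .$$
The last sum equals $2\max_j\lambda_0(y^j)-\lambda_0(a)-\lambda_0(b)$. By Property 2.2, a subsequence of the polygonal paths converges to a path $\gamma$ with the required unimodality and length.

It remains to check that $\gamma$ lies in $M_\delta$. Let $\Omega=2\operatorname{diam}X$, which bounds the oscillation on $X$ of every $\lambda\in\Lambda_\delta$.

For $\sqrt N<j\le N-\sqrt N$, concavity gives $|\lambda(w_j)|\le\Omega/\sqrt N$ for all $\lambda\in\Lambda_\delta$. Thus $r'\|w_j\|\le\Omega/\sqrt N$, and these edges approach the compact set $M_\delta$.

Let $\lambda_a\in\Lambda_\delta$ be maximized at $a$. Concavity gives $\lambda_a(y^j)\ge\lambda_a(a)-j\Omega/N$. Hence any limit of points on the edges with $j\le\sqrt N$ maximizes $\lambda_a$, and so belongs to $M_\delta$. The edges near $b$ are treated in the same way. □

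**Theorem 5.1** *Let $X\subset E$ be compact and convex, and let $V^+\supset B(\lambda_0,r)$ as above. For $p,q\in Max(X,V)$ and $\varepsilon>0$ there is an efficient path $\gamma$ from $p$ to $q$ such that*
$$\operatorname{length}(\gamma)\le\|p-q\|+\frac2r\Big(2\max_X\lambda_0-\lambda_0(p)-\lambda_0(q)\Big)+\varepsilon\le\Big(1+\frac4r\Big)\operatorname{diam}X+\varepsilon .$$
*Moreover, for every $\lambda\in V^+$ with $\|\lambda\|\le1$, the total variation of $\lambda\circ\gamma$ is at most*
$$2\max_X\lambda-\lambda(p)-\lambda(q)+\varepsilon .$$

**Proof** The compact sets
$$R_\delta(p)=\{y\in X\mid\lambda(y)\ge\lambda(p)\ \ \forall\lambda\in\Lambda_\delta\}$$
decrease to $X\cap V(p)=\{p\}$ as $\delta\downarrow0$. Fix $\eta\in(0,1/2)$. Choose $\eta\ge\delta_0>\delta_1>\cdots$ so that $R_{\delta_k}(p)$ and $R_{\delta_k}(q)$ have diameter at most $2^{-k}\eta$.

Take $p_k\in\Phi_{\delta_k}(p)$. By (5.1), both $p_k$ and $p_{k+1}$ belong to $M_{\delta_{k+1}}\cap R_{\delta_k}(p)$. Join them by Lemma 5.1 with $\delta=\delta_{k+1}$. Every $\lambda\in\Lambda_{\delta_k}$ is unimodal along this path, so the path stays in $R_{\delta_k}(p)$. Its length is therefore at most $(1+8/r)2^{-k}\eta$.

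Concatenating these paths and adding the limit point $p$, we obtain an efficient path from $p_0$ to $p$ of length at most $2(1+8/r)\eta$. Do the same for $q$. Then join $p_0$ to $q_0$ by a path $\gamma_0$ given by Lemma 5.1 with $\delta=\delta_0$. Since $\|p_0-p\|\le\eta$, $\|q_0-q\|\le\eta$ and $\delta_0\le\eta$, the length estimate follows for small $\eta$.

Now let $\lambda\in V^+$ with $\|\lambda\|\le1$. The functional $\lambda'=(1-\delta_0)\lambda+\delta_0\lambda_0$ belongs to $\Lambda_{\delta_0}$, and $\|\lambda-\lambda'\|\le2\eta$. The variation of $\lambda\circ\gamma_0$ is thus at most
$$2\max_X\lambda'-\lambda'(p_0)-\lambda'(q_0)+2\eta\operatorname{length}(\gamma_0).$$
Adding the lengths of the two end pieces gives the second estimate for small $\eta$, uniformly in $\lambda$. □

**Corollary 5.1** *Let $V\subset\mathbb R^n$ be a closed, convex, pointed cone with nonempty interior. Let $X$ be $V$-compact, with $X-V$ convex. Then any $p,q\in Max(X,V)$ are joined by an efficient path of finite length. If $V=V_p$, then for each $\varepsilon>0$ its $\ell_1$-length can be taken to be at most $L(p,q)+\varepsilon$.*

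**Proof** Choose $a$ with $p,q\in V(a)$, taking $a=p\wedge q$ when $V=V_p$. The set
$$(X-V)\cap V(a)=\big((X\cap V(a))-V\big)\cap V(a)$$
is convex and compact, and its frontier is $Max(X,V)\cap V(a)$. Apply Theorem 5.1 to it. For $V_p$, add the variation estimates for the $n$ coordinates. □

The next example shows that the order $1/r$ in Theorem 5.1 is optimal, and that the assumption on $V^+$ cannot simply be dropped.

**Example 5.1** Let $u_j(t)=\min\{2^{j-1}t,1\}$ and let $c_j>0$. Consider the curve
$$\gamma(t)=(-t,\ c_1u_1(t),\ c_2u_2(t),\dots),\qquad0\le t\le1,$$
with coordinates numbered from $0$. Let $X$ be its closed convex hull, ordered componentwise.

By concavity, every $x\in X$ satisfies $x\le\gamma(-x_0)$. Distinct points of the curve are incomparable, because $u_1(t)=t$. Hence the frontier is the curve itself. The function $u_j$ increases by $1/2$ on $[2^{-j},2^{1-j}]$, so the Euclidean length of the curve is at least $\frac12\sum_jc_j$.

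With $c_1=\dots=c_n=1/\sqrt n$ in $\mathbb R^{n+1}$, the diameter is at most $\sqrt2$ and the length is at least $\sqrt n/2$, while $r=1/\sqrt{n+1}$.

With $c_j=1/j$ in $\ell_2$, the set $X$ is compact and convex. No efficient path of finite length joins $\gamma(0)$ to $\gamma(1)$. □

## 6 Concluding remarks

We finally apply the results to the problem of maximizing a continuous map $f:D\to\mathbb R^n$ on a nonempty compact convex set $D\subset\mathbb R^m$.

We call a real function $\varphi$ **semistrictly quasiconcave** if $\varphi(z)\ge\min\{\varphi(x),\varphi(x')\}$ for $z$ in the open segment $(x,x')$, with strict inequality when $\varphi(x)\ne\varphi(x')$. We call it **strongly quasiconcave** if the inequality is strict whenever $x\ne x'$.

If all the $f_i$ are semistrictly quasiconcave, then $f(D)$ is ESSQ, as one sees by following segments of $D$. Theorems 4.1 and 4.2 therefore apply. In particular, the closed frontiers whose connectedness was established for such programs in [12] contain unimodal paths between all pairs of points. Since the number of criteria in Theorem 4.1 is arbitrary, it also yields a result for non-polyhedral cones.

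**Theorem 6.1** *Let $V=\{v\in\mathbb R^n\mid\lambda(v)\ge0\ \forall\lambda\in\Gamma\}$ be pointed, where $\Gamma$ is any set of linear functionals. Assume that $\lambda\circ f$ is semistrictly quasiconcave for every $\lambda\in\Gamma$. Then any $p,q\in Max(f(D),V)$ are joined, in the closure of $Max(f(D),V)$, by a path of finite length along which every $\lambda\in\Gamma$ is unimodal.*

**Proof** Since $V$ is pointed, $\Gamma$ spans the dual space. Take a dense sequence $\lambda_1,\lambda_2,\dots$ in $\Gamma$ whose first $n$ terms form a basis. For $k\ge n$ the map $A_k=(\lambda_1,\dots,\lambda_k)$ is injective and $A_kf(D)$ is ESSQ. Also,
$$F_k=\{y\in f(D)\mid A_ky\in Max(A_kf(D),\mathbb R^k_+)\}\subset Max(f(D),V).$$

Choose $p_k\in F_k$ with $A_kp_k\ge A_kp$. Every cluster point of $p_k$ lies in $f(D)\cap V(p)$, so $p_k\to p$. Choose $q_k\to q$ in the same way.

By Theorem 4.1, $p_k$ and $q_k$ are joined in the closure of $F_k$ by a path along which $\lambda_1,\dots,\lambda_k$ are unimodal. Unimodality of $\lambda_1,\dots,\lambda_n$ bounds the lengths uniformly. Property 2.2 gives a limit path along which all the $\lambda_k$ are unimodal. By density, so is every $\lambda\in\Gamma$. □

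Under strong quasiconcavity the frontier is automatically closed, and the paths lift to the decision space.

**Corollary 6.1** *Let $f_1,\dots,f_n$ be continuous and strongly quasiconcave on $D$. Any two efficient solutions are joined by a path of efficient solutions along which every $f_i$ is unimodal.*

**Proof** If $x\ne x'$ and $f(x')\ge f(x)$, the midpoint of $x$ and $x'$ is strictly better than $x$ in every criterion. Hence the efficient solutions coincide with the weakly efficient ones, so they form a compact set. For the same reason $f$ is injective on this set. It is therefore a homeomorphism onto the closed set $Max(f(D))$, and Theorem 4.1 applies. □

Two questions are not settled here. The first is whether efficient paths of finite length always exist for nonconvex ESSQ sets whose frontier is not closed; Theorem 4.2 controls the shape of the path but not its length. The second is whether Theorem 4.1 extends to the sets with closed frontier that are strictly quasiconcave in the sense of [12] but not ESSQ.
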